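# Optimal Robust Interpretable Surrogates Can Need Exponentially Many Digits in Their Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goerigk, Hartisch and Merten replace an optimization process by a decision tree of depth $D$ that is protected against $\ell_1$-budgeted errors in the observed costs. Their methods take the split thresholds from a short precomputed list. We determine how precise thresholds must be if no objective value is to be lost.

For integer costs and an integer local budget, the worst-case number of digits needed for a single threshold of an optimal tree is $\Theta(2^D)$. The lower bound holds for selecting one of five items, with $O(2^D)$ samples whose costs have only $O(D)$ digits. On these instances, trees of the same depth with shorter thresholds achieve no finite approximation ratio. For an integer global budget and $N$ samples, $O(2^D\log N)$ digits suffice. This order is necessary for arbitrarily large $N$, even if deeper trees may be used to match the optimum. These bounds concern the exact budget: dividing each gap between observed costs into $g$ equal parts loses a $1/g$ share of the budget in the worst case.

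## 1 Introduction

### 1.1 Motivation

A decision tree is considered comprehensible because each of its queries is easy to read: one number is compared with one threshold. Without uncertainty, thresholds need no special attention. All thresholds between two neighboring sample values divide the samples in the same way, so the midpoint will do.

Goerigk, Hartisch and Merten [5] introduced trees that map disturbed cost observations to solutions of an optimization problem. Their problem allows real thresholds. Their exact method and their three tree-building heuristics use midpoints, and a post-processing step tries nine positions in each selected gap. It is natural to expect that a somewhat longer list would remove any loss caused by this restriction.

We show that this is not the case. The adversary divides its budget among several queries, which couples the thresholds. The coupling can extend through the whole tree, so that a single threshold needs a number of digits proportional to the number of leaves.

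### 1.2 Motivating Example

Suppose that one of three items has to be selected. The samples are $(20,0,1)$, $(40,0,0)$ and $(60,1,0)$, the budget is $19$, and one split is allowed. Selecting item 2 if $\hat c_1\le 40$, and item 3 otherwise, has worst-case cost zero. The midpoints for item 1 are $30$ and $50$, and the post-processing of [5] tries $22,24,\dots,38$ or $42,44,\dots,58$. The first or the third sample can be moved across each of these thresholds, which results in positive cost.

One more candidate repairs this example. To see why such repairs fail in general, let $y,y',w,h$ be the deviations of four thresholds from integer positions. Three samples, placed near edges and corners of leaves, can impose
$$y+h\ge0,\qquad w-y'\ge0,\qquad y'+w+h\le0 .$$
Together, these give $y'\le y/2$. A tree of depth $D$ has room for $\Omega(2^D)$ such halving steps. The main task is to arrange them so that no other tree of the same depth can avoid them.

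### 1.3 Related Work

Decision trees as surrogates for optimization were proposed in [4], and later developed for feature-based descriptions [6] and counterfactual explanations [7]. The closest work is [5], whose model we use unchanged. It does not bound the effect of restricting the thresholds.

Exact methods for robust classification trees treat settings in which short lists suffice. For the box-shaped attacks of Vos and Verwer [13], only the position of a threshold relative to the ends of the perturbation intervals matters. Justin et al. [10] use a global budget with integer data and integer perturbations, so that integer thresholds suffice. Other work bounds the depth and size of robust trees for separated data [12], or the loss from coarsening thresholds without an adversary [9]. We are not aware of an earlier lower bound on the precision of thresholds in robust trees.

Several of our tools are known. The distance from a sample to a leaf is computed as in [5, 14]. Our question is analogous to that of the size of weights in threshold gates, where Håstad [8] matched the classical determinant bound. Doubling chains of logarithmic treedepth are a familiar source of doubly exponential numbers in linear and integer programming [2, 3]. There the constraints are given, whereas here they must be forced on every tree by the samples alone. For this we use a fooling set argument [11]. The weights in Section 3.2 use a convexity idea that goes back to Behrend [1].

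### 1.4 Contribution and Structure of the Paper

**Contribution of this paper.** For integer costs and budgets, we obtain the following worst-case bounds on the denominator of a threshold in an optimal tree of depth $D$.

| Budget | Necessary | Sufficient |
|---|---|---|
| local | $2^{2^{D-3}-4}$, for $D\ge5$ | $3^{2^D}$ |
| global | $\frac12N^{(2^{D-1}-1)/3}$, for $D\ge2$ and arbitrarily large $N$ | $(3N)^{2^D}$ |

The first lower bound separates cost zero from positive cost. It also shows that any exact candidate list computed from the sorted costs must be doubly exponentially long. Its optimal trees query three items, while for a local budget and two queried items the denominator $2^{D+1}$ always suffices. The second lower bound cannot be avoided by additional depth. Finally, we show that in the worst case midpoints lose exactly one half of the budget, and nine equally spaced points per gap lose exactly one tenth.

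**Course of the work.** Section 2 states the problem. Section 3 contains the two constructions and Section 4 the upper bounds. Section 5 concludes.

## 2 Robust Interpretable Surrogates

### 2.1 Problem Formulation and Uncertainty Sets

An instance consists of a set of solutions $\mathcal X\subseteq\mathbb R^n$, samples $c_1,\dots,c_N\in\mathbb R^n$ and a budget $\Gamma\ge0$. We write $[N]=\{1,\dots,N\}$.

An inner node $q$ of a tree sends an observation $\hat c$ to the left if $\hat c_{i(q)}\le\theta_q$, and to the right otherwise. The threshold $\theta_q$ lies between the smallest and largest sample cost of item $i(q)$. Each leaf holds a solution from $\mathcal X$. We identify a leaf with the box of observations that reach it. The *value* of a tree $T$ is
$$\operatorname{val}(T,\Gamma)=\max_{(\xi_1,\dots,\xi_N)\in\mathcal U(\Gamma)}\ \sum_{j\in[N]}c_j^\top T(c_j+\xi_j).$$
For a *local* budget, $\mathcal U(\Gamma)$ requires $\|\xi_j\|_1\le\Gamma$ for all $j$. For a *global* budget, it requires $\sum_j\|\xi_j\|_1\le\Gamma$. The problem of [5] is to minimize the value over trees of depth at most $D$.

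All distances are $\ell_1$-distances. Denominators refer to fractions in lowest terms, and an irrational number has denominator $\infty$. A number with $d$ decimal places has denominator at most $10^d$, so our lower bounds apply to decimal and fractional notation alike.

### 2.2 Moving the Thresholds

Fix a tree $T$ with thresholds $\theta$. We may assume that no leaf is an empty box, since splits with an empty side can be removed. Let $T(\tau)$ be the same tree with thresholds $\tau$.

Consider a sample $j$ and a leaf $k$ of $T$. For every item whose cost in $c_j$ lies outside the corresponding interval of the box $k$, choose a node on the path to $k$ that defines the violated end. Let $F(j,k)$ be the set of these nodes. Put $\sigma_{k,q}=1$ if the path goes left at $q$, and $\sigma_{k,q}=-1$ otherwise. Define
$$\rho^j_k(\tau)=\sum_{q\in F(j,k)}\sigma_{k,q}\,(c_{j,i(q)}-\tau_q).$$
The sets $F(j,k)$ are determined by $\theta$ and stay fixed when $\tau$ varies.

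An *attack* $\mathcal A$ consists of one pair $(j,k)$ in the local case, and of one pair $(j,k_j)$ for each sample in the global case. It is *feasible* if perturbations of total norm at most $\Gamma$ send its samples to the specified leaves. Let $\rho_{\mathcal A}$ be the sum of the functions $\rho^j_k$ of its pairs. The attack is *open* if some term of this sum has $\sigma_{k,q}=-1$. It is *blocked at* $(\tau,\Gamma)$ if $\rho_{\mathcal A}(\tau)>\Gamma$, or if it is open and $\rho_{\mathcal A}(\tau)=\Gamma$.

**Lemma 2.1.** *If every attack blocked at $(\theta,\Gamma)$ is blocked at $(\tau,\Gamma')$, then $\operatorname{val}(T(\tau),\Gamma')\le\operatorname{val}(T,\Gamma)$.*

*Proof.* Suppose that $c_j+\xi_j$ reaches $k$ in $T(\tau)$. For $q\in F(j,k)$ we have $|\xi_{j,i(q)}|\ge\sigma_{k,q}(c_{j,i(q)}-\tau_q)$, with strict inequality if $\sigma_{k,q}=-1$. These nodes query different items. Hence an attack that is feasible for $T(\tau)$ and $\Gamma'$ is not blocked at $(\tau,\Gamma')$, and therefore not at $(\theta,\Gamma)$.

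In $T$, the distance from $c_j$ to the box $k$ is exactly $\rho^j_k(\theta)$. It is attained unless some $q\in F(j,k)$ has $\sigma_{k,q}=-1$. Thus the attack is also feasible for $T$ and $\Gamma$. Both trees hold the same solutions, so the claim follows. ∎

## 3 Lower Bounds

### 3.1 Prescribing the Digits of a Threshold

The first construction forces the root threshold into a prescribed, very short interval.

**Theorem 3.1.** *Let $D\ge5$, $m=2^{D-3}-1$ and $\beta\in\{0,\dots,2^m-1\}$. There is an instance of selecting one of five items, with $\Gamma=12$, fewer than $5\cdot2^D$ samples and integer costs in $[0,\,50\cdot2^D+100]$, such that the following holds for both types of budget.*

*(a) Some tree of depth $D$ has value zero.*

*(b) Every tree of depth at most $D$ and value zero queries item 1 at its root, with a threshold $\theta$ that satisfies*
$$\bigl|\theta-100\cdot2^{D-3}-\beta2^{-m}\bigr|\le3\cdot2^{-m}.$$

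*(c) For each item, the multiset of its sample costs does not depend on $\beta$.*

*Proof.* All samples have positive costs for items 1, 2 and 3. Their costs for items 4 and 5 are either $(0,1)$, called type A, or $(1,0)$, called type B. We say that a leaf has type A if it selects item 4, and type B if it selects item 5. Under either budget, a tree has value zero if and only if every point within distance 12 of a sample lies in a leaf of that sample's type.

*Step 1: The instance.* We use $S=2^{D-2}=2m+2$ *strips*, numbered $s=0,\dots,2m+1$. Put
$$u_s=100(s+1),\qquad v_s=100(2S-s),\qquad u_{-1}=0,\qquad L=200S+100 .$$
Thus $u_0<\dots<u_{S-1}<v_{S-1}<\dots<v_0<L$, in steps of 100.

Strip $s$ has 16 samples called *anchors*. Their first coordinate is $u_{s-1}+13$ or $u_s-13$. Each of these two values is combined with each of the eight pairs in Table 1. The last column is used in Step 2.

**Table 1.** Anchors of strip $s$.

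| Coordinates 2 and 3 | Type | Cluster |
|---|---|---|
| $(u_s-13,\ v_s-13)$ | A | $C_1(s)$ |
| $(u_s-13,\ v_s+13)$ | B | $C_2(s)$ |
| $(u_s+13,\ 50)$ and $(v_s-13,\ 50)$ | B | $C_3(s)$ |
| $(v_s+13,\ 50)$ and $(v_s+13,\ L)$ | A | $C_4(s)$ |
| $(u_s-13,\ 50)$ | A | none |
| $(v_s-13,\ L)$ | B | none |

Write $\beta=\sum_{s=1}^m\beta_s2^{s-1}$ in binary, and put $\beta_s=\beta_{2m+1-s}$ for $m<s\le2m$. For each $s\in[2m]$ we add the three *probes* $P_s,Q_s,R_s$ of Table 2. Its last two columns are used in Step 3.

**Table 2.** Probes of strip $s$.

| Probe | Coordinates 1 to 3 | Type | Target | Distance minus 12 |
|---|---|---|---|---|
| $P_s$ | $(u_{s-1}-6,\ 50,\ v_s-6)$ | A | $\Lambda_2(s)$ | $y_{s-1}+h_s$ |
| $Q_s$ | $(u_s+6,\ u_s-6,\ 50)$ | A | $\Lambda_3(s)$ | $w_s-y_s$ |
| $R_s$, $s\le m$ | $(u_s+4+\beta_s,\ u_s+4,\ v_s+4)$ | B | $\Lambda_1(s)$ | $\beta_s-y_s-w_s-h_s$ |
| $R_s$, $s>m$ | $(u_{s-1}-4+\beta_s,\ u_s+4,\ v_s+4)$ | B | $\Lambda_1(s)$ | $y_{s-1}-\beta_s-w_s-h_s$ |

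For each $s\in[2m]$ we also add a *padding sample* of type B. Its first coordinate is the one that $R_s$ would have with $1-\beta_s$ in place of $\beta_s$. Its next two coordinates are $(50,L)$. This ensures (c). There are $16S+8m<5\cdot2^D$ samples, and the largest cost is $L=50\cdot2^D+100$.

Call a tree *regular* if it has the following form, where all *offsets* $y_s,w_s,h_s,\bar w_s$ lie in $[-3,3]$.

- The first $D-2$ levels form a complete search tree on item 1 with thresholds $u_s+y_s$, for $s=0,\dots,2m$. Its outcomes correspond to the strips.
- In strip $s$, the next query is $\hat c_2\le u_s+w_s$.
- The left child of this query asks $\hat c_3\le v_s+h_s$. Its left leaf $\Lambda_1(s)$ has type A, and its right leaf $\Lambda_2(s)$ has type B.
- The right child asks $\hat c_2\le v_s+\bar w_s$. Its left leaf $\Lambda_3(s)$ has type B, and its right leaf $\Lambda_4(s)$ has type A.

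*Step 2: Every tree of depth at most $D$ and value zero is regular.* The *neighborhood* of an anchor consists of all points whose first three coordinates are within distance 10 of the anchor's and whose last two coordinates lie in $[0,1]$. These points are within distance 12 of the anchor, so they lie in leaves of its type. The *cluster* $C_\ell(s)$ is the union of the neighborhoods of the anchors assigned to it in Table 1.

We claim that no leaf meets two clusters. Suppose that a leaf contains points $p,p'$ from the neighborhoods of anchors $a,a'$ of different clusters. Then $a$ and $a'$ have the same type. Up to exchanging them, one of the following four cases applies. In each case we obtain an anchor $a''$ of the other type by changing one coordinate $i\in\{2,3\}$ of $a$, together with its type.

1. If $a\in C_1(s)$ and $a'\in C_1(s')$ with $s'<s$, change coordinate 3 to $v_s+13$.
2. If $a\in C_4(s)$, and $a'$ lies in any $C_1(s')$ or in $C_4(s')$ with $s'>s$, change coordinate 2 to $v_s-13$.
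3. If $a\in C_2(s)$, and $a'$ lies in any $C_3(s')$ or in $C_2(s')$ with $s'>s$, change coordinate 3 to $v_s-13$.
4. If $a\in C_3(s)$ and $a'\in C_3(s')$ with $s'<s$, change coordinate 2 to $u_s-13$ if $a'_2=u_{s'}+13$, and to $v_s+13$ otherwise.

In every case, $a''_i$ lies between $a_i$ and $a'_i$, and $|a''_i-a'_i|\ge20$. Shift coordinate $i$ of $p$ by $a''_i-a_i$. The new coordinate lies between $p_i$ and $p'_i$, so the shifted point is still in the leaf. It also lies in the neighborhood of $a''$, which has the other type. This contradiction proves the claim.

There are $4S=2^D$ clusters and at most $2^D$ leaves. Hence the tree is complete, and every leaf contains exactly one entire cluster. Every split therefore sends half of the arriving clusters to each side and divides none of them.

We now descend from the root. Suppose that a node receives exactly the clusters of the strips $s,\dots,s'$. It cannot query item 4 or 5, on which all clusters have the same projection. It cannot query item 3, because $C_4(s)$ attains both the smallest and the largest third coordinate of all clusters.

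First let $s<s'$. The second coordinates of $C_3(s)$ have minimum $u_s+3$ and maximum $v_s-3$. Those of all clusters of later strips lie between these values. A query of item 2 would thus send more than half of the clusters to one side, so the node queries item 1. The four clusters of any strip $s''$ have the same projection on this item, with minimum $u_{s''-1}+3$ and maximum $u_{s''}-3$. The split therefore halves the range of strips, with an offset in $[-3,3]$.

Now let $s=s'$. Item 1 no longer separates any clusters, so the node queries item 2. On this item, $C_1(s)$ and $C_2(s)$ have maximum $u_s-3$, while $C_4(s)$ has minimum $v_s+3$. The split must separate $C_1(s),C_2(s)$ from $C_3(s),C_4(s)$, and its threshold is within 3 of $u_s$. The first pair can only be separated on item 3, and the second pair only on item 2. Both thresholds are within 3 of $v_s$. Thus the tree is regular.

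*Step 3: Proof of (b).* In a regular tree, each probe has the opposite type of its target leaf. Adding the coordinatewise distances gives the last column of Table 2. Each summand is nonnegative because the offsets lie in $[-3,3]$. If the value is zero, all entries in this column are nonnegative. Adding the three entries of strip $s$ yields
$$2y_s\le y_{s-1}+\beta_s\quad(1\le s\le m),\qquad y_s\le2y_{s-1}-\beta_s\quad(m<s\le2m).\tag{1}$$

Define $z_0=0$ and $z_s=(z_{s-1}+\beta_s)/2$ for $s\in[m]$, and let $z_s=z_{2m-s}$ for $m<s\le 2m$. This sequence satisfies (1) with equality, and $z_m=\beta2^{-m}$. Put
$$\mu(s)=\min\{s,2m-s\},\qquad \eta_s=2^{\mu(s)}(y_s-z_s).$$
Then (1) is equivalent to $\eta_0\ge\eta_1\ge\dots\ge\eta_{2m}$. Since $\eta_0=y_0\le3$ and $\eta_{2m}=y_{2m}\ge-3$, we obtain $|\eta_m|\le3$. The root threshold is $u_m+y_m$ with $u_m=100\cdot2^{D-3}$, which proves (b).

*Step 4: Proof of (a).* Choose $1>\eta_0>\dots>\eta_{2m}>0$ and put $y_s=z_s+2^{-\mu(s)}\eta_s$. As $0\le z_s\le1-2^{-\mu(s)}$, we have $0<y_s<1$. All inequalities in (1) are strict.

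For $s\in[2m]$, put $w_s=y_s+\delta$ and $h_s=-y_{s-1}+\delta$. Set the remaining offsets to zero. For sufficiently small $\delta>0$, all offsets lie in $(-1,1)$, and all entries in the last column of Table 2 are positive.

In the resulting regular tree, each anchor lies in a leaf of its type, at distance more than 12 from every threshold on its path. A padding sample can reach only leaves $\Lambda_2(\cdot)$. Since no coordinate changes by more than 12, the probes can reach at most the following leaves:

- $P_s$ can reach $\Lambda_1(s-1)$, $\Lambda_1(s)$ and $\Lambda_2(s)$.
- $Q_s$ can reach $\Lambda_1(s)$, $\Lambda_1(s+1)$ and $\Lambda_3(s)$.
- $R_s$ can reach $\Lambda_1(s)$, $\Lambda_2(s)$ and $\Lambda_3(s)$, as well as $\Lambda_2(s+1)$ if $s\le m$ and $\Lambda_3(s-1)$ if $s>m$.

In each list, the only leaf of the wrong type is the target, and its distance exceeds 12. Hence the value is zero. ∎

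A first consequence is that short thresholds admit no approximation guarantee.

**Corollary 3.1.** *For $D\ge5$ and either type of budget, there is an instance as in Theorem 3.1 with optimal value zero on which every tree of depth at most $D$ whose thresholds have denominators at most $2^{2^{D-3}-4}$ has value at least one.*

*Proof.* Take $\beta=4$. In a tree of value zero, the root threshold exceeds an integer by an amount in $[2^{-m},7\cdot2^{-m}]$. Its denominator is therefore at least $2^m/7>2^{m-3}$. All values are integers. ∎

For $D=9$, this threshold lies strictly between $6400$ and $6400+2^{-60}$. No double-precision floating-point number lies in that interval.

The lists in [5] are computed from the sorted costs of each item. A second consequence covers every rule of this kind, whatever the precision of its candidates.

**Corollary 3.2.** *Suppose that candidate thresholds are determined from $\mathcal X$, $D$, $\Gamma$ and the sorted costs of the individual items. If they always admit a tree of depth at most $D$ whose value is within a finite factor of the optimum, then for every $D\ge5$ some instance of Theorem 3.1 receives at least $2^{2^{D-3}-4}$ candidates.*

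*Proof.* By (c), all choices of $\beta$ receive the same list. The $2^{m-3}$ choices that are multiples of 8 give pairwise disjoint intervals in (b). ∎

Regular trees query only items 1, 2 and 3. Reading the types as class labels, the same bounds therefore hold for $\ell_1$-robust binary classification in $\mathbb R^3$.

### 3.2 Global Budget and Unlimited Depth

The proof above relies on the depth limit. Under a global budget, we obtain a larger bound that holds for competing trees of any depth. We now compare with the exact optimum and do not claim a gap in the approximation ratio.

**Theorem 3.2.** *Let $D\ge2$ and $r\ge2$ be integers, and let $m=2^{D-1}-1$. There is an instance with a global budget, $n=2$, $|\mathcal X|=2^D$, $N\le(r+3)2^D$ and nonnegative integer data bounded by a polynomial in $N$, with the following property. Every tree, of any depth, whose value is at most the optimal value for depth $D$ has a threshold with denominator at least $r^m/2$.*

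*Proof.* We first choose numbers whose subset sums can be controlled. Put
$$N=2m(r+1)+2(2m+1),\qquad U=2N+1,\qquad b=4m^2r+1,$$
$$a_s=U(1+sb+s^2b^2)\quad(s\in[2m]),\qquad Z=r\sum_{s\in[2m]}a_s,\qquad\Gamma=3Z .$$
*Group* $s\in[2m]$ consists of $r$ small samples of *weight* $a_s$ and one large sample of weight $\Gamma-ra_s$. These weights and $\Gamma$ are multiples of $U$.

We claim that the groups are the only sets of these samples with total weight $\Gamma$. The small samples weigh $Z$ in total, and each large sample weighs at least $2Z$. Such a set therefore contains exactly one large sample, say that of group $s$. Let $s_1,\dots,s_p$ be the group indices of its small samples, so that $\sum_\ell a_{s_\ell}=ra_s$. The numbers $p$, $\sum_\ell s_\ell$, $r$ and $rs$ are all less than $b$. Comparing digits in base $b$ gives
$$p=r,\qquad\sum_\ell s_\ell=rs,\qquad\sum_\ell s_\ell^2=rs^2 .$$
Hence $\sum_\ell(s_\ell-s)^2=0$, which proves the claim.

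*The instance.* Put $t_s=4\Gamma(s+1)$ for $s=0,\dots,2m$. The solutions are
$$x^k=(2m+1-k,\ t_0+\dots+t_{k-1}),\qquad k=0,\dots,2m+1 .$$
All samples have the form $(c,1)$. For such a sample, replacing $x^k$ by $x^{k+1}$ changes the cost by $t_k-c$.

A sample of weight $a$ *left of* $t_s$ has $c=t_s-a$, and one *right of* $t_s$ has $c=t_s+a$. We place the samples as follows.

- For $s\le m$, the large sample of group $s$ is left of $t_{s-1}$, and its small samples are right of $t_s$.
- For $s>m$, the small samples of group $s$ are left of $t_{s-1}$, and its large sample is right of $t_s$.
- Each $t_s$ has two *guards*: one of weight $\Gamma$ on its left and one of weight $\Gamma+2$ on its right. As the only exception, the left guard of $t_{2m}$ has weight $\Gamma-1$.

This gives $N$ samples, all of weight strictly between $2$ and $2\Gamma$. The best solution is $x^s$ for a sample left of $t_s$, and $x^{s+1}$ for a sample right of $t_s$. Call the excess over the best cost the *regret*. The other one of these two solutions has regret equal to the weight of the sample, and no suboptimal solution has less. The value of a tree is a constant plus its worst-case total regret.

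Suppose that the solution changes at the points $t_s+y_s$, with $0\le y_s\le2$. The total distance of the samples of group $s$ from their respective points is
$$E_s=\begin{cases}\Gamma+y_{s-1}-ry_s,&s\le m,\\ \Gamma+ry_{s-1}-y_s,&s>m.\end{cases}$$
Put $\eta_s=r^{\min\{s,2m-s\}}y_s$. Then $E_s-\Gamma$ has the same sign as $\eta_{s-1}-\eta_s$.

*A good tree of depth $D$.* Choose $2>\eta_0>\dots>\eta_{2m}>1$. Take the complete search tree on item 1 with thresholds $t_s+y_s$ and leaves $x^0,\dots,x^{2m+1}$, from left to right. Each sample can cross at most its own threshold, and no guard can do so.

Consider a set of crossing samples with total weight $W$. Their total regret is $W$, and moving them requires a budget of at least $W-2N$. If $W>\Gamma$, then $W\ge\Gamma+U$, and the budget is exceeded. If $W=\Gamma$, the set is a group $s$ and requires at least $E_s>\Gamma$. Hence the worst-case regret is at most $\Gamma-U<\Gamma-1$.

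*All good trees.* Let $T$ be any tree with worst-case regret less than $\Gamma-1$. The function $f(c)=T(c,1)$ is a left-continuous step function whose breakpoints are thresholds of $T$. No guard may receive a suboptimal solution. Moving single guards shows that $f(t_s)=x^s$ and $f(t_s+2)=x^{s+1}$, and that $f=x^{2m}$ on $[t_{2m},t_{2m}+1]$.

Define $y_s$ by
$$t_s+y_s=\inf\{c\ge t_s:f(c)\ne x^s\}.$$
This point is a threshold of $T$, and $f(t_s+y_s)=x^s$. Moreover, $0\le y_s\le2$ and $y_{2m}\ge1$.

Suppose that $E_s<\Gamma$ for some $s$. The adversary can then move the right samples of group $s$ to $t_s+y_s$, and its left samples slightly beyond $t_{s-1}+y_{s-1}$. All of them receive suboptimal solutions. The regret is then at least $\Gamma$, a contradiction.

Thus $2\ge\eta_0\ge\dots\ge\eta_{2m}\ge1$, and so $r^{-m}\le y_m\le2r^{-m}$. As $t_m$ is an integer, the denominator of $t_m+y_m$ is at least $r^m/2$. ∎

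For $r\ge2^D$ we have $N\le r^3$, so this denominator is at least $\frac12N^{(2^{D-1}-1)/3}$.

## 4 Upper Bounds

### 4.1 Keeping the Full Budget

We next show that the numbers of digits in Section 3 are optimal up to constant factors, and that the third queried item in Theorem 3.1 is needed for a local budget.

**Theorem 4.1.** *Let the costs and $\Gamma$ be integers. For every tree $T$ of depth at most $D$, there is a tree of depth at most $D$ and no larger value whose thresholds have a common denominator of at most*

*(a) $3^{2^D}$ for a local budget,*

*(b) $(3N)^{2^D}$ for a global budget,*

*(c) $2^{D+1}$ for a local budget, if each root-to-leaf path of $T$ queries at most two different items.*

*Proof.* Let $K=2^D$, and let $\theta$ be the thresholds of $T$. For (a) and (b), maximize $\varepsilon\in[0,1]$ over $(\tau,\varepsilon)$, where each $\tau_q$ lies in the sample range of item $i(q)$. For every attack $\mathcal A$ blocked at $(\theta,\Gamma)$, impose $\rho_{\mathcal A}(\tau)\ge\Gamma$ if it is open, and $\rho_{\mathcal A}(\tau)\ge\Gamma+\varepsilon$ otherwise.

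This is a linear program with integer data and a bounded feasible set. It has a feasible point with $\tau=\theta$ and $\varepsilon>0$, so an optimal vertex has $\varepsilon>0$. By Lemma 2.1, this vertex yields a tree of no larger value. By Cramer's rule, its coordinates have the common denominator $|\det M|$, where $M$ is a nonsingular submatrix of the constraint matrix of order at most $K$.

Let $\nu=1$ in case (a) and $\nu=N$ in case (b). Each $F(j,k)$ contains at most one node per level. In each row of $M$, the absolute values of the entries for level $\ell$ therefore sum to at most $\nu$. Hence the squared Euclidean norms of the columns for level $\ell$ sum to at most $K\nu^2$.

There are at most $2^\ell$ such columns. Pad their squared norms with copies of $\nu^2$ to obtain exactly $2^\ell$ numbers, whose sum is at most $2K\nu^2$. By the inequality of arithmetic and geometric means, their product is at most $(2^{D+1-\ell}\nu^2)^{2^\ell}$. The column of $\varepsilon$ has squared norm at most $K$. Since $\sum_{\ell=0}^{D-1}(D+1-\ell)2^\ell=3K-D-3$, Hadamard's inequality gives
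$$(\det M)^2\le K\cdot2^{3K-D-3}\,\nu^{2(K-1)}\le(3\nu)^{2K}.$$

In case (c), each $F(j,k)$ has at most two elements. Whether an attack is blocked then depends only on comparisons of $\pm\theta_q$ or $\pm\theta_q\pm\theta_{q'}$ with integers. These comparisons, and the sample ranges, are preserved by every increasing bijection $\varphi:\mathbb R\to\mathbb R$ with $\varphi(-x)=-\varphi(x)$ and $\varphi(x+1)=\varphi(x)+1$. Any increasing bijection of $[0,\frac12]$ extends to such a map.

The distances of the thresholds to their nearest integers take at most $K-1$ values in $(0,\frac12)$. Choose $\varphi$ to map these values, in increasing order, to $\frac1{2K},\frac2{2K},\dots$. Now apply Lemma 2.1 with $\tau_q=\varphi(\theta_q)$. ∎

For a local budget and integer data, listing all fractions with denominator at most $3^{2^D}$ is thus exact. On the instances of Theorem 3.1, this list has length $2^{O(2^D)}$, which matches Corollary 3.2 up to the constant in the exponent. At depth two, part (c) shows that multiples of $1/8$ suffice.

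### 4.2 Giving Up Part of the Budget

Short lists do provide a guarantee if the loss is measured in the budget. For an integer $g\ge2$, let $\Theta_g(i)$ consist of the points $a+\frac pg(b-a)$, where $p\in[g-1]$ and $a<b$ are neighboring distinct sample costs of item $i$. The midpoints correspond to $g=2$, and the post-processing positions of [5] to $g=10$.

**Theorem 4.2.** *Let $\alpha=1-1/g$, and consider either type of budget. For every instance and every tree $T$, there is a tree $T'$ of no larger depth with thresholds in $\Theta_g$ such that*
$$\operatorname{val}(T',\alpha\Gamma)\le\operatorname{val}(T,\Gamma).$$
*The statement fails for every larger factor, already at depth one.*

*Proof.* First replace each node whose threshold is the largest sample cost of its item by its left subtree. The new tree treats an observation as $T$ treats it after each coordinate has been capped at its largest sample cost. Capping does not increase the distance to any sample, so the value does not increase.

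Each remaining threshold has the form $\theta_q=a+\pi(b-a)$, with neighboring costs $a<b$ and $0\le\pi<1$. Choose $p\in[g-1]$ with $\frac{p-1}{g-1}\le\pi\le\frac p{g-1}$, and put $\tau_q=a+\frac pg(b-a)$. Then
$$\tau_q-a\ge\alpha(\theta_q-a),\qquad b-\tau_q\ge\alpha(b-\theta_q).$$
Every sample thus stays on its side of each threshold and keeps at least an $\alpha$ share of its distance to it. Consequently, $\rho_{\mathcal A}(\tau)\ge\alpha\rho_{\mathcal A}(\theta)$ for every attack, and Lemma 2.1 applies with $\Gamma'=\alpha\Gamma$.

Now let $\alpha'>\alpha$. Select one of three items, with samples $(u,0,1)$, $(2u,0,0)$ and $(3u,1,0)$ and with $\Gamma=u-1$. Choose $u$ so large that $\alpha'\Gamma>\max\{1,\alpha u\}$. The split $\hat c_1\le2u$ achieves value zero for budget $\Gamma$.

Every threshold in $\Theta_g$ is within distance $\max\{1,\alpha u\}$ of the first or the third sample. With budget $\alpha'\Gamma$, one of these two samples can therefore be sent to the leaf of the other. No item has cost zero in both, so the value is positive. ∎

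In particular, an optimal midpoint tree for budget $\Gamma$ has value at most the unrestricted optimum for budget $2\Gamma$. Offering all nine post-processing positions to the master problem of [5] improves this to $10\Gamma/9$.

## 5 Conclusion

Under $\ell_1$-budgeted observation errors, a small depth does not by itself make an optimal surrogate easy to write down. For integer data, a single threshold can require $\Theta(2^D)$ digits under a local budget, and $\Theta(2^D\log N)$ digits under a global budget with many samples. No candidate list computed from the sorted costs is exact unless its length is doubly exponential in the depth. These are worst-case statements about an exactly prescribed budget. If a $1/g$ share of the budget may be given up, $g-1$ candidates per gap suffice.

Two questions remain for the local budget. Our bounds on the binary logarithm of the denominator, $2^D/8-4$ and $2^D\log_23$, still differ by a constant factor. Moreover, Theorem 3.1 uses every available leaf, and we have not determined how quickly the required precision falls when a few more levels are allowed.
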